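# The Exact Rate of Fast Boosting for Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Brukhim, Hazan and Lu combine $N$ weak controllers for quadratic losses into a controller for smooth, strongly convex losses. Their excess regret per round decays as $(1-1/\kappa)^N$, where $\kappa$ is the condition number. We prove that for randomized weak controllers the best possible rate is $\left(\frac{\kappa-1}{\kappa+1}\right)^{2N}$, and we determine the optimal excess regret up to an absolute constant for all $N$ and all $\kappa\ge2$. A new algorithm improves the exponent by a factor tending to four, and no black-box booster does better. In particular, Nesterov acceleration is impossible. The lower bound places no restriction on how the booster combines actions or routes feedback.

## 1 Introduction

A boosted controller runs all of its weak controllers at every time step, so their number is its main cost. Agarwal, Brukhim, Hazan and Lu [1] gave two boosters for non-stochastic control. The first competes with the convex hull of a policy class at an excess regret of order $T/N$, a rate already known to be optimal in online regression [5]. The second, DynaBoost2, competes with the class itself, for losses that are $\alpha$-strongly convex and $\beta$-smooth. Its analysis calls for about $\kappa\ln(1/\varepsilon)$ weak controllers to reach excess regret $\varepsilon T$, where $\kappa=\beta/\alpha$.

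This resembles the iteration count of gradient descent, and one might hope to reduce $\kappa$ to $\sqrt\kappa$. One might even hope to remove the dependence on $\varepsilon$, since the booster sees each loss in full and has $T$ rounds in which to train its weak controllers on one another. We show that both hopes fail. The optimal number of weak controllers is
$$
\frac{\ln(1/\varepsilon)}{2\ln\frac{\kappa+1}{\kappa-1}}\pm O(\kappa)\ \approx\ \frac\kappa4\ln\frac1\varepsilon .
$$

**The notion of a weak controller.** The definition in [1] does not mention randomness. If its regret bound holds with certainty, one copy suffices: pass it the tangent quadratic lower bound of the loss at its own actions. The same observation for linear losses appears in [5]. The question therefore concerns randomized controllers. As in [5], we require low regret with high probability on each fixed loss sequence. This is the guarantee that DynaBoost2 needs, and the kind that low-switching methods for losses with memory provide [4]. Section 5.3 shows that a stronger guarantee changes the answer.

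**Earlier work.** The lower bound of [5] uses a comparator outside the base class, so it does not apply to DynaBoost2. Hu et al. [9] obtain an exponential rate under a different, edge-based assumption, and raise the possibility of acceleration.

The closest lower bound is offline. Garber [7] shows that optimization with a *weak proximal oracle* takes $\Omega(\kappa)$ calls for deterministic methods and $\Omega(\kappa/\log\kappa)$ for randomized ones. The known upper bound is $O(\kappa\log(1/\varepsilon))$ [3, 7]. As a by-product, we close this gap for deterministic methods and strongly convex objectives, including the leading constant (Section 5.2).

**Boosting vs. offline optimization.** An offline lower bound counts oracle calls. A booster interacts with each copy for $T$ rounds, and may route information among the copies in cycles. To limit what it learns, we build a weak controller that detects which other copies were used to produce its feedback. The controller then concedes only what those copies have already revealed. The idea of identifying members of a coalition from its output comes from traitor tracing [6].

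## 2 Background and Setup

### 2.1 Non-stochastic Control

We follow [1, 2]. The state evolves as $x_{t+1}=f(x_t,u_t)+w_t$. Actions lie in the Euclidean ball $\mathcal U\subset\mathbb R^d$ of radius $D$. The cost $c_t$ and perturbation $w_t$ are fixed in advance and revealed after $u_t$ is chosen. A policy maps past perturbations to an action.

Write $\mathbf u_t=(u_{t-H+1},\dots,u_t)$ for the window of the last $H$ actions, with $u_s=0$ for $s\le0$. The proxy loss $\ell_t(\mathbf u_t)$ is the cost obtained by resetting the state to zero at time $t-H+1$ and playing this window. The regret against a policy class $\Pi$ is
$$
\mathrm{Regret}=\sum_{t=1}^T\ell_t(\mathbf u_t)-\min_{\pi\in\Pi}\sum_{t=1}^T\ell_t(\mathbf u_t^\pi).
$$
For action sequences of $(H,\epsilon)$-bounded memory in the sense of [1], this is within $2T\epsilon$ of the regret in the true costs. In our lower bound the two coincide.

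Each $\ell_t$ is $\alpha$-strongly convex and $\beta$-smooth on $\mathbb R^{dH}$. Throughout, $\kappa=\beta/\alpha\ge2$ and
$$
\rho=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2,\qquad \nu=1-\rho,\qquad \mu=\frac{2\alpha\beta}{\alpha+\beta},\qquad \Gamma_N=\Big(\alpha+\frac\beta N\Big)\rho^N .
$$
Note that $\rho\ge\frac19$, $\frac1\kappa\le\nu\le\frac4{\kappa+1}$, $\alpha\le\mu\le2\alpha$ and $\mu/\nu=(\alpha+\beta)/2$.

### 2.2 Online Boosting

Let $\mathcal Q_G$ be the set of all polynomials of degree at most two on $\mathbb R^{dH}$ whose absolute value on $\mathcal U^H$ is at most $G$.

**Definition 2.1.** An *$(R,\delta)$-weak controller* for $\Pi$ is a randomized algorithm that chooses $a_t\in\mathcal U$ and then receives $w_t$ and a loss $q_t\in\mathcal Q_G$. For every fixed sequence $(w_t,q_t)_{t\le T}$, with probability at least $1-\delta$,
$$
\sum_t q_t(\mathbf a_t)-\min_{\pi\in\Pi}\sum_tq_t(\mathbf u_t^\pi)\le R .
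$$

**Definition 2.2.** A *booster* runs $N$ independent copies of a weak controller for $T$ rounds. In each round it sees their actions, plays any $u_t\in\mathcal U$, observes $c_t$ and $w_t$, and passes any $q_t^i\in\mathcal Q_G$ to each copy $i$. It may be randomized and computationally unbounded. It knows the dynamics and all parameters, but has no other access to $\Pi$ or to the copies.

## 3 Algorithm and Main Results

| Booster | Regret against $\Pi$ |
|---|---|
| DynaBoost2 [1], for $G$-bounded losses | $R+O\big((1-1/\kappa)^NGT\big)$ |
| DualBoost (Theorem 3.2) | $R+O(\Gamma_NHD^2T)$ |
| Every booster (Theorem 3.1) | $\Omega(\Gamma_NHD^2T)$, even when $R=\tilde O(\sqrt T)$ |

### 3.1 A Lower Bound for All Boosters

**Theorem 3.1.** *Let $N,H\ge1$, $T\ge2H$, $D,G>0$ and $\delta\in(0,1)$. There are a dimension $d\le(N\kappa\rho^{-N})^{O(1)}$ and a linear system, in which all action sequences have $(H,0)$-bounded memory, with the following property. For every booster there are costs as in Section 2.1, a class $\Pi$, and an $(R,\delta)$-weak controller for $\Pi$ such that*
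$$
R\le G\,(N\kappa H\rho^{-N})^{O(1)}\sqrt{T\ln(T/\delta)}\qquad\text{and}\qquad \mathbb E[\mathrm{Regret}]\ge\frac{\Gamma_NHD^2T}{320}.
$$
*The losses satisfy $\|\nabla\ell_t(0)\|\le\beta D\sqrt H$.*

### 3.2 DualBoost: Attaining the Optimal Rate

The algorithm has two stages. The first uses the Frank–Wolfe weights of [1, 5] as a warm start. The second is a dual proximal gradient iteration, as in [14], with weak controllers in place of proximal steps. Its step size stays close to $\mu$ and drops to $\mu/5$ for the last $O(\kappa)$ copies.

Let $L=\lceil150/\nu\rceil$. Put $n=\lceil\kappa\rceil$ if $N\ge\lceil\kappa\rceil+L$, and $n=N$ otherwise. Let $P_{N+1}=1$, and for $n<i\le N$ let
$$
\theta_i=1-\tfrac45\big(1-\tfrac\nu{50}\big)^{\max(0,\,N-i-L)},\qquad P_i=(1-\nu\theta_i^2)P_{i+1}.
$$
Define curvatures $\gamma_i$ and weights $W_i$ by
$$
(\gamma_i,W_i)=\begin{cases}\Big(\alpha,\ 2\beta P_{n+1}\cdot\frac{2i}{n(n+1)}\Big),& i\le n,\\[3pt] \big(\theta_i\mu,\ 2\theta_i\mu P_{i+1}\big),& i>n.\end{cases}
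$$
Put $W=\sum_iW_i$ and $\lambda_i=W_i/W$.

**Algorithm 1 (DualBoost).** In each round $t$:

1. Receive the actions $a_t^1,\dots,a_t^N$, play $u_t=\sum_i\lambda_ia_t^i$, and observe $\ell_t$.
2. Set $y_1=0$. For $i=1,\dots,N$:
   - Define $q_t^i(\mathbf u)=\nabla\ell_t(y_i)\cdot(\mathbf u-y_i)+\frac{\gamma_i}2\|\mathbf u-y_i\|^2$, and pass $q_t^i-q_t^i(0)$ to copy $i$.
   - If $i\le n$, set $y_{i+1}=y_i+\frac2{i+1}(\mathbf a_t^i-y_i)$.
   - If $i>n$, let $y_{i+1}$ solve $\nabla\ell_t(y_{i+1})=\nabla q_t^i(\mathbf a_t^i)$.

The last step is an unconstrained strongly convex minimization. For quadratic losses it is a linear system.

**Theorem 3.2.** *Let $r=D\sqrt H$, and suppose that $G\ge\beta r^2+r\|\nabla\ell_t(0)\|$ for all $t$. Given any $(R,\delta)$-weak controller, Algorithm 1 satisfies, with probability at least $1-N\delta$,*
$$
\mathrm{Regret}\le R+C_0\,\Gamma_NHD^2T,
$$
*where $C_0$ is an absolute constant.*

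The action is a fixed convex combination of the weak actions, so the bounded-memory assumption of [1] applies as it does to DynaBoost2. Our value of $C_0$ is large, but it amounts to only $O(\kappa)$ extra copies. For $\varepsilon\le1$, the two theorems give the count stated in the introduction for excess regret $\varepsilon\,\alpha HD^2T$.

Theorem 3.1 is proved next, and Theorem 3.2 in the Appendix.

## 4 Proof of Theorem 3.1

Scaling actions by $D/2$ and all losses by $D^2/4$ reduces the theorem to $D=2$. We draw an instance at random, show that the weak controller is valid for every draw, and bound the booster's regret on average over the draw.

The comparator's action consists of many random blocks. Each copy reveals a private $\nu$-fraction of them, in a distorted form that preserves their first two moments. A $\rho^N$-fraction is then revealed by no copy.

### 4.1 The Instance

Set
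$$
\tau=\frac{\rho^N}{3000},\quad \zeta=\frac{\nu\rho^N}{4N},\quad M=\Big\lceil\frac2{\zeta^2}\ln\frac{N2^{N+1}}\tau\Big\rceil,\quad K=\Big\lceil\max\Big(\frac N\delta,\frac{N^2}\tau\Big)\Big\rceil .
$$
In particular, $M\ge72N$ and $M\ge2/\zeta\ge2/\nu$.

Let $m$ be the least power of two with $\eta:=\sqrt{2/m}\le\rho^N/(16\kappa)$. Let
$$
J=\begin{pmatrix}0&U\\-U^\top&0\end{pmatrix},
$$
where $U$ is an orthogonal Hadamard matrix of order $m/2$. Then $J$ is orthogonal and skew-symmetric, and its entries have magnitude at most $\eta$.

**One block.** A *symbol* $\xi$ is one of the $2m$ signed standard basis vectors of $\mathbb R^m$. On the plane with orthonormal basis $\xi,J\xi$, let $Q=\mathrm{diag}(\alpha,\beta)$ and
$$
v(\xi)=\frac{\sqrt\beta\,\xi+\sqrt\alpha\,J\xi}{\sqrt{\alpha+\beta}},\qquad \tilde v(\xi)=\frac{Qv(\xi)}\mu .
$$
The vector $v$ is turned by $Q$ through the largest possible angle, which is the extremal case of Kantorovich's inequality. Direct computation gives
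$$
\|v\|^2=1,\quad\|\tilde v\|^2=\frac1\nu,\quad v^\top Qv=\mu,\quad v^\top Q\tilde v=\frac\mu\nu,\quad\tilde v^\top Q\tilde v=\frac{\mu(1+\rho)}{\nu^2}.\tag{1}
$$
Since $(aI+bJ)(aI+bJ)^\top=(a^2+b^2)I$, a uniformly random symbol satisfies
$$
\mathbb Ev=\mathbb E\tilde v=0,\qquad\mathbb E\,vv^\top=\nu\,\mathbb E\,\tilde v\tilde v^\top=I/m.\tag{2}
$$

The cost of a block must not disclose its symbol. With $\mathbb B_1$ the unit $\ell_1$-ball, define
$$
g(y)=\frac\alpha2\|y\|^2+\frac{\beta-\alpha}2\,\mathrm{dist}(y,\mathbb B_1)^2 .
$$
This function is $\alpha$-strongly convex and $\beta$-smooth. For $y=a\xi+bJ\xi$, the distance is at least $|b|-\eta$, because $\|J\xi\|_\infty\le\eta$. Its square is therefore at least $b^2-2\eta|b|$. If $|a|\le1$, the distance is at most $|b|$. Hence, on the plane of any symbol,
$$
g(y)\ge\tfrac12y^\top Qy-\beta\eta\|y\|,\qquad g(v)\le\mu/2.\tag{3}
$$

**Costs and dynamics.** Let $d=1+Mm$. Write $z=[z_0;z_1,\dots,z_M]$ for the vector $(z_0,z_1/\sqrt M,\dots,z_M/\sqrt M)\in\mathbb R^d$, and put
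$$
F(z)=\frac\beta2(z_0-1)^2-\mu(z_0-1)+\frac1M\sum_{j=1}^Mg(z_j).
$$
Then $F$ is $\alpha$-strongly convex and $\beta$-smooth, $F\ge-\mu/2$, and $\|\nabla F(0)\|\le2\beta$.

Let $\mathcal S$ be the law of a uniformly random subset of $[M]$ whose size is $\lfloor\nu M\rfloor$ or $\lceil\nu M\rceil$, with mean $\nu M$. For each round $t$, draw independently:

- a Haar-distributed orthogonal $d\times d$ matrix $O_t$;
- uniform symbols $\xi_{t,1},\dots,\xi_{t,M}$;
- a set $S_{t,\sigma}\sim\mathcal S$ for every *seed* $\sigma\in[K]$.

The system is the shift register $x_t=(u_{t-H+1},\dots,u_{t-1})$, with $w_t=0$. The cost is
$$
c_t(x_t,u_t)=\ell_t(\mathbf u_t)=\sum_{s=t-H+1}^tF(O_s^\top u_s),
$$
where $O_s=I$ for $s\le0$. The class $\Pi$ consists of one open-loop policy, which plays
$$
u_t^*=O_tz^t_*,\qquad z^t_*=[1;v(\xi_{t,1}),\dots,v(\xi_{t,M})].
$$

**Weak actions.** Call block $j$ *hidden from* $A\subseteq[K]$ in round $t$ if $j\notin\bigcup_{\sigma\in A}S_{t,\sigma}$. Let $z^t(\sigma,A)$ have first coordinate $1$ and $j$-th block
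$$
\begin{cases}\mathbf 1[j\in S_{t,\sigma}]\;\tilde v(\xi_{t,j})&\text{if $j$ is hidden from $A\setminus\{\sigma\}$},\\ v(\xi_{t,j})&\text{otherwise.}\end{cases}
$$
Its squared norm is at most $2+(\nu M+1)/(\nu M)\le4$.

### 4.2 Combinations of Weak Actions Are Costly

Fix a set $C$ of $N$ seeds and a round $t$. Let $h(B)$ be the fraction of blocks hidden from $B$. Call the round *regular* if
$$
|h(B\cup\{\sigma\})-\rho h(B)|\le\zeta\qquad\text{for all }B\subset C,\ \sigma\in C\setminus B.
$$
Condition on the other sets and on $|S_{t,\sigma}|$. By Hoeffding's inequality for sampling without replacement [8], the number of blocks of $S_{t,\sigma}$ hidden from $B$ is within $\zeta M/2$ of its mean, except with probability $2e^{-\zeta^2M/2}$. That mean is within $1\le\zeta M/2$ of $\nu Mh(B)$. By a union bound, the round is regular with probability at least $1-\tau$.

**Lemma 4.1.** *Suppose round $t$ is regular and $A_\sigma\subseteq C$ for each $\sigma\in C$. Every real linear combination $z=\sum_{\sigma\in C}b_\sigma z^t(\sigma,A_\sigma)$ with $\|z\|\le2$ satisfies $F(z)-F(z^t_*)\ge\Gamma_N/32$.*

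*Proof.* We may assume $\sigma\notin A_\sigma$. Write $z_j=\phi_jv(\xi_{t,j})+\psi_j\tilde v(\xi_{t,j})$ and $s_j=\phi_j+\psi_j/\nu$. By (1),
$$
\tfrac12z_j^\top Qz_j=\frac\mu2+\mu(s_j-1)+\frac\mu2(s_j-1)^2+\frac{\mu\rho}{2\nu^2}\psi_j^2.\tag{4}
$$
We bound the average over $j$ of each of the last three terms.

For the single vector $z^t(\sigma,A_\sigma)$, the average of $s_j$ equals $1+\big(\rho h(A_\sigma)-h(A_\sigma\cup\{\sigma\})\big)/\nu$. Since $z_0=\sum_\sigma b_\sigma$, linearity and regularity give
$$
\frac1M\sum_js_j\ge z_0-\frac{\rho^N}{4N}\sum_\sigma|b_\sigma| .
$$

By induction, regularity gives $h(B)\ge\rho^{|B|}-\zeta/\nu$ for $B\subseteq C$. Thus at least a $\frac34\rho^N$-fraction of the blocks is hidden from $C$. These blocks have $s_j=0$.

A block that lies in $S_{t,\sigma}$ and is hidden from $C\setminus\{\sigma\}$ has $\psi_j=b_\sigma$. The fraction of such blocks is
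$$
h(C\setminus\{\sigma\})-h(C)\ge\nu\rho^{N-1}-2\zeta\ge\nu\rho^{N-1}/2 .
$$

Now combine (3) and (4), using $\frac1M\sum_j\|z_j\|\le2$. The term $-\mu(z_0-1)$ of $F$ cancels, leaving
$$
F(z)-F(z^t_*)\ge\frac\beta2(z_0-1)^2+\mu\rho^N\Big[\frac38+\sum_\sigma\Big(\frac{b_\sigma^2}{4\nu}-\frac{|b_\sigma|}{4N}\Big)\Big]-2\beta\eta .
$$
We have $\frac{|b|}{4N}\le\frac{b^2}{8\nu}+\frac\nu{8N^2}$ and $\sum_\sigma b_\sigma^2\ge z_0^2/N$. So the bracket is at least $\frac14+\frac{z_0^2}{8\nu N}$. Using $\mu\ge\alpha$, $\mu/\nu\ge\beta/2$ and $2\beta\eta\le\alpha\rho^N/8$,
$$
F(z)-F(z^t_*)\ge\frac{\alpha\rho^N}8+\frac{\beta\rho^N}{16N}\big(z_0^2+(z_0-1)^2\big)\ge\frac{\Gamma_N}{32}.\qquad\square
$$

### 4.3 The Weak Controller

We first decompose the regret on a quadratic $q_t\in\mathcal Q_G$, for $t\ge H$. A *position* is a pair $(k,j)$ with $0\le k<H$ and $j\in[M]$. In round $t$ it refers to block $j$ of $O_{t-k}^\top u_{t-k}$. Let $\mathcal E$ be the family of sets of one or two positions, so $|\mathcal E|\le(HM)^2$.

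Fix subsets $\mathbf S=(S_k)_{0\le k<H}$ of $[M]$ and a set $E$ of positions. In the comparator's window, replace the block at each $(k,j)\in E$ by $\mathbf 1[j\in S_k]\,\tilde v(\xi_{t-k,j})$. Let $\Delta(E)$ be the resulting change in $q_t$, and define
$$
Y_{t,\{p\}}(\mathbf S)=\Delta(\{p\}),\qquad Y_{t,\{p,p'\}}(\mathbf S)=\Delta(\{p,p'\})-\Delta(\{p\})-\Delta(\{p'\}).
$$
Since $q_t$ is quadratic, $\Delta(E)=\sum_{e\in\mathcal E,\,e\subseteq E}Y_{t,e}(\mathbf S)$. Replacing at most two blocks keeps the window in $\mathcal U^H$, so $|Y_{t,e}|\le4G$.

Let $\chi_{t,e}(A)$ indicate that every position $(k,j)\in e$ has $j$ hidden from $A$ in round $t-k$. Put $\mathbf S_{t,\sigma}=(S_{t-k,\sigma})_{k<H}$. If $\sigma\notin A$ and a controller plays $O_sz^s(\sigma,A)$ throughout the window, its regret in round $t$ is
$$
\sum_{e\in\mathcal E}\chi_{t,e}(A)\,Y_{t,e}(\mathbf S_{t,\sigma}).\tag{5}
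$$

Let $\bar Y_{t,e}$ be the mean of $Y_{t,e}(\mathbf S)$ over a fresh $\mathbf S\sim\mathcal S^H$. Let $p_e$ be the probability that such an $\mathbf S$ avoids $e$. Then $p_e\ge(\rho-2/M)^2$, so $p_e^{-N}\le2\rho^{-2N}$ because $M\ge72N$. For $|B|\le N$ define
$$
Z_{t,e}(B)=p_e^{-|B|}\,\chi_{t,e}(B)\,\bar Y_{t,e}.
$$
Finally, set
$$
\begin{aligned}
n_*&=3N(HM)^2(K+1)^{N+1}(T+1)^{N^2+2},\\
\Lambda&=16GH\rho^{-2N}\sqrt{T\ln(2n_*/\tau)},\\
R_0&=(N+1)\big((HM)^2(N+2)\Lambda+2GH\big).
\end{aligned}
$$

**Algorithm 2 (the weak controller).** The controller knows the instance. It draws a uniform seed $\sigma\in[K]$ and starts with the empty *list* $A$. In round $t$:

1. Play $O_tz^t(\sigma,A)$ and receive $q_t$.
2. Add to $A$ every seed $\sigma'$ for which there are $e\in\mathcal E$, a set $B\not\ni\sigma'$ of fewer than $N$ seeds, and an interval $I\subseteq[H,t]$ with
$$
\Big|\sum_{s\in I}\big(Z_{s,e}(B\cup\{\sigma'\})-Z_{s,e}(B)\big)\Big|>\Lambda .
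$$
3. For each seed $\sigma'$, compute the regret on $q_1,\dots,q_t$ that the controller would have had with that seed. If it exceeds $R_0$, permanently *mark* $\sigma'$.
4. If more than $N$ seeds are marked, *surrender*: play $u^*_s$ in every later round $s$.

**Lemma 4.2.** *For every draw of the instance, Algorithm 2 is an $(R_0+2GH,\delta)$-weak controller.*

*Proof.* On a fixed loss sequence, the lists, the marks and the time of surrender do not depend on $\sigma$. If the controller never surrenders, all but at most $N$ seeds have regret at most $R_0$.

If it surrenders after round $t$, all but at most $N$ seeds had regret at most $R_0$ after round $t-1$. The next $H$ rounds add at most $2G$ each, and later rounds add nothing. In both cases the failure probability is at most $N/K\le\delta$. $\square$

The values $R=R_0+2GH$ and $d=1+Mm$ satisfy the bounds in the theorem.

### 4.4 No Booster Can Force a Surrender

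Fix the booster's coins, and fix distinct seeds $\sigma_1,\dots,\sigma_N$ for the copies. Let $C$ be the set of these seeds.

**Lemma 4.3.** *With probability at least $1-\tau$ over the instance, every copy's list stays inside $C$ and no copy surrenders.*

*Proof.* The times at which lists change may leak information to the booster. We handle this with a union bound over those times.

A *schedule* specifies, for each copy and each seed of $C$, the round from which that seed is on the copy's list, or that it never is. There are at most $(T+1)^{N^2}$ schedules. In a *scheduled run*, the copies execute only Step 1, with the prescribed lists. The feedback in such a run depends only on the matrices $O_t$, the sets $S_{t,\sigma}$ with $\sigma\in C$, and the symbols of blocks not hidden from $C$.

Fix a schedule, a copy, $e\in\mathcal E$ and an interval $I\subseteq[H,T]$. Consider the sum over $t\in I$ of each of the following terms, computed from that copy's feedback:

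- **(a)** $Z_{t,e}(C)$;
- **(b)** $Z_{t,e}(B\cup\{\sigma\})-Z_{t,e}(B)$, where $|B|<N$ and $\sigma\notin B\cup C$;
- **(c)** $\chi_{t,e}(B)\big(Y_{t,e}(\mathbf S_{t,\sigma})-\bar Y_{t,e}\big)$, where $B\subseteq C$ and $\sigma\notin C$.

For (a), condition on everything except the symbols of blocks hidden from $C$. This fixes the feedback. The term vanishes unless all positions of $e$ are hidden from $C$, and in that case it has mean zero. Indeed, if $e$ is a single position, fix all other symbols. Then $q_t$ is a fixed quadratic in that block, and by (2) the vectors $\mathbf 1[j\in S]\tilde v(\xi)$ and $v(\xi)$ have the same first two moments. If $e$ is a pair, then $Y_{t,e}(\mathbf S)$ is bilinear in the two block differences, which are independent and centered given $\mathbf S$.

For (b) and (c), condition on everything except $(S_{s,\sigma})_{s\le T}$. This again fixes the feedback. Term (b) equals $Z_{t,e}(B)\big(\chi_{t,e}(\{\sigma\})/p_e-1\big)$, which has mean zero. Term (c) has mean zero by the definition of $\bar Y_{t,e}$.

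In all three cases the remaining randomness is independent across rounds. One round's randomness affects at most $H$ terms, each of magnitude at most $8G\rho^{-2N}$. McDiarmid's inequality [10] states that a function of $T$ independent variables with differences bounded by $c$ deviates from its mean by more than $\Lambda$ with probability at most $2e^{-2\Lambda^2/(Tc^2)}$. With $c=16GH\rho^{-2N}$, this is at most $\tau/n_*$. There are at most $n_*$ sums over all schedules. So with probability at least $1-\tau$, all of them have magnitude at most $\Lambda$. Assume this event.

We now follow the actual run by induction. Suppose that the lists used in rounds $1,\dots,t$ lie in $C$, and that no copy surrendered before round $t$. Then the run agrees with a scheduled run up to and including the feedback of round $t$. By (b), Step 2 of round $t$ adds no seed outside $C$.

It remains to show that no seed $\sigma\notin C$ is marked. Fix a copy, and split $[1,t]$ into at most $N+1$ intervals on which the list it uses is constant. Let $[t_0,t_1]$ be one of them, with list $A$, and put $I=[t_0+H-1,\,t_1-1]$.

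No seed of $C\setminus A$ had been added by the end of round $t_1-1$. So when we enlarge $A$ to $C$ one seed at a time, each step changes $\sum_{s\in I}Z_{s,e}(\cdot)$ by at most $\Lambda$. Together with (a), this gives
$$
\Big|\sum_{s\in I}\chi_{s,e}(A)\bar Y_{s,e}\Big|\le\Big|\sum_{s\in I}Z_{s,e}(A)\Big|\le(N+1)\Lambda .
$$
By (c) and (5), the regret of $\sigma$ on $I$ is at most $(HM)^2(N+2)\Lambda$. At most $H$ rounds of $[t_0,t_1]$ lie outside $I$, and they contribute at most $2GH$. Summing over the intervals, the regret of $\sigma$ is at most $R_0$. Hence only seeds of $C$ are marked, and the copy does not surrender. $\square$

### 4.5 Completing the Proof

Call round $t$ *good* if the seeds are distinct, the round is regular, and at its start all lists lie in $C$ and no copy has surrendered. This event has probability at least $1-3\tau$ and does not depend on $O_t$.

Condition on all randomness except $O_t$. The copies play $O_tz^{(1)},\dots,O_tz^{(N)}$ for fixed vectors $z^{(i)}$, and $u_t$ is a function of these actions. Let $P$ be the orthogonal projection onto the span of the $z^{(i)}$. Replacing $O_t$ by $O_t(2P-I)$ preserves its distribution and all the weak actions, and therefore preserves $u_t$. By convexity,
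$$
\mathbb E\,F(O_t^\top u_t)=\mathbb E\,\frac{F(O_t^\top u_t)+F\big((2P-I)O_t^\top u_t\big)}2\ge\mathbb E\,F(PO_t^\top u_t).
$$
In a good round, Lemma 4.1 applies to $PO_t^\top u_t$. In every round, $F-F(z_*^t)\ge-\mu\ge-2\alpha$. Removing the conditioning,
$$
\mathbb E\big[F(O_t^\top u_t)-F(z^t_*)\big]\ge(1-3\tau)\frac{\Gamma_N}{32}-6\tau\alpha\ge\frac{\Gamma_N}{40}.
$$
This difference enters the regret $\min(H,T-t+1)$ times. The expected regret is therefore at least $\frac{HT}2\cdot\frac{\Gamma_N}{40}=\Gamma_NHD^2T/320$. Some draw of the instance attains this average, and Lemma 4.2 holds for that draw. $\blacksquare$

**Remark.** Algorithm 2 is improper, as [1] permits. To make it proper, add to $\Pi$ every policy that plays some $O_tz^t(\sigma,A)$ in one round and follows $u^*$ otherwise. This raises $R$ by at most $2GH$ and cannot decrease the booster's regret.

## 5 Case Studies

### 5.1 Linear Systems with Quadratic Costs

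DynaBoost2 and DualBoost pass only quadratics whose Hessian is a multiple of the identity. For all boosters of this kind, Theorem 3.1 holds with quadratic costs.

To see this, take $m=2$, let $J$ be a quarter turn, use only the symbols $\pm(1,0)$, and put $g(y)=\frac12y^\top Qy$. Then (3) holds with $\eta=0$. The second-moment identity in (2) was used only for single positions in (a). For such feedback its trace, $\|v\|^2=\nu\|\tilde v\|^2$, is enough. The rest of the proof is unchanged.

### 5.2 Weak Proximal Oracles

Consider minimizing a known $\alpha$-strongly convex, $\beta$-smooth function $\ell$ over an unknown compact convex subset $\mathcal K$ of the unit ball, with minimizer $a^*$. Given a query $y$, a weak proximal oracle [7] returns $a\in\mathcal K$ with $\|a-y\|\le\|a^*-y\|$.

**Proposition 5.1.** *With $N$ calls one can find a feasible point of error at most $C_0\Gamma_N$. Conversely, every deterministic method making $N$ calls returns, on some instance, a point that is infeasible or has error at least $\alpha\rho^N/2$. This holds even if $\mathcal K$ is a polytope and the oracle returns a nearest vertex.*

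*Proof.* Up to an additive constant, each quadratic in Algorithm 1 is a positive multiple of a squared distance. The oracle therefore supplies $a_i$ with $q^i(a_i)\le q^i(a^*)$, and Lemma A.2 gives the upper bound.

The lower bound uses a resisting chain of vertices, as in [7], built from the vectors in (1). Work in $\mathbb R^{3N+3}\times\mathbb R^{3N+3}$, with $\ell(x)=\frac12x^\top Qx$ and $Q=\mathrm{diag}(\alpha I,\beta I)$. Treat the output as query $N+1$. After query $i$, choose a unit vector $\xi_i\in\mathbb R^{3N+3}$ orthogonal to the earlier $\xi_j$ and to both halves of all queries so far. Put
$$
v_i=\frac{(\sqrt\beta\,\xi_i,\ \sqrt\alpha\,\xi_i)}{\sqrt{\alpha+\beta}},\qquad \tilde v_i=\frac{Qv_i}\mu .
$$
Let $m_j=\nu\rho^{j-1}$ for $j\le N$ and $m_{N+1}=\rho^N$. Let $\mathcal K$ be the convex hull of
$$
a_i=\sum_{j<i}\sqrt{m_j}\,v_j+\sqrt{m_i}\,\tilde v_i\quad(i\le N),\qquad a^*=\sum_{j\le N+1}\sqrt{m_j}\,v_j .
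$$
By (1), these are unit vectors. Query $i$ has the same inner product with each of $a_i,\dots,a_N,a^*$. So its nearest vertex, with ties broken by index and $a^*$ last, is among $a_1,\dots,a_i$, which are already determined.

Also by (1), $\nabla\ell(a^*)\cdot a_i=\mu=\nabla\ell(a^*)\cdot a^*$. Hence on $\mathcal K$ we have $\ell(x)-\ell(a^*)=\frac12(x-a^*)^\top Q(x-a^*)$, and $a^*$ is the minimizer. The output is orthogonal to $v_{N+1}$, so its squared distance from $a^*$ is at least $\rho^N$. $\square$

### 5.3 Weak Controllers That Tolerate Adaptive Feedback

Suppose the guarantee of Definition 2.1 holds even when $q_t$ depends on the controller's earlier actions. Then the term linear in $T$ can be removed.

**Proposition 5.2.** *For such controllers, with $G$ as in Theorem 3.2, any $N\ge2\kappa$ copies give $\mathrm{Regret}\le R$ with probability at least $1-N\delta$.*

*Proof.* Play the average of the weak actions. In a given round, let $a_i$ be the window of copy $i$, let $z$ be the average window, and let $y_i$ be the average with copy $i$ left out. Pass to copy $i$ the loss
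$$
q^i(\mathbf u)=\nabla\ell_t(y_i)\cdot(\mathbf u-y_i)+\tfrac\alpha2\|\mathbf u-y_i\|^2,
$$
minus its value at zero. It does not involve that copy's current action, and it lies in $\mathcal Q_G$ by the first-stage bound at the end of the Appendix.

Since $a_i-y_i=N(z-y_i)$ and $\sum_i(z-y_i)=0$, smoothness gives
$$
\sum_iq^i(a_i)\ge\Big(\frac{\alpha N^2}2-\beta N\Big)\sum_i\|z-y_i\|^2\ge0 .
$$
For any comparator window $a^*$, strong convexity and Jensen's inequality give $\frac1N\sum_iq^i(a^*)\le\ell_t(a^*)-\ell_t(z)$. So the booster's regret is at most the average regret of the copies. $\square$

## 6 Conclusions

For weak controllers with guarantees on fixed loss sequences, the optimal excess regret of fast boosting is $\Theta\big((\alpha+\beta/N)\rho^NHD^2T\big)$. The exponent of DynaBoost2 can be improved by a factor tending to four, and no further. Our lower bound uses a dimension polynomial in $\kappa$ and the inverse accuracy, and it assumes that copies are never restarted. The optimal rates in fixed dimension, and with restarts, are not settled here.

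## References

[1] N. Agarwal, N. Brukhim, E. Hazan, Z. Lu. Boosting for control of dynamical systems. arXiv:1906.08720, 2019.

[2] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML, 2019.

[3] Z. Allen-Zhu, E. Hazan, W. Hu, Y. Li. Linear convergence of a Frank–Wolfe type algorithm over trace-norm balls. NeurIPS, 2017.

[4] O. Anava, E. Hazan, S. Mannor. Online learning for adversaries with memory: price of past mistakes. NeurIPS, 2015.

[5] A. Beygelzimer, E. Hazan, S. Kale, H. Luo. Online gradient boosting. NeurIPS, 2015.

[6] B. Chor, A. Fiat, M. Naor. Tracing traitors. CRYPTO, 1994.

[7] D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[9] H. Hu, W. Sun, A. Venkatraman, M. Hebert, J. A. Bagnell. Gradient boosting on stochastic data streams. AISTATS, 2017.

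[10] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[11] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 2017.

[13] A. Taylor, J. Hendrickx, F. Glineur. Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. *J. Optim. Theory Appl.* 178, 2018.

[14] P. Tseng. Applications of a splitting algorithm to decomposition in convex programming and variational inequalities. *SIAM J. Control Optim.* 29, 1991.

## A Appendix

### A.1 Proof of Theorem 3.2

With exact proximal steps, the rate $\rho$ is known [13]. Here each step is only as good as the comparator, and only after summing over rounds. We therefore prove an inequality that holds for arbitrary weak actions, with weights fixed in advance.

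Fix an $\alpha$-strongly convex, $\beta$-smooth function $\ell$, and let $V(x,y)=\ell(x)-\ell(y)-\nabla\ell(y)\cdot(x-y)$. Define the positive definite quadratic form
$$
\Phi(\xi,g)=\frac\alpha2\|\xi\|^2+\frac{\|g-\alpha\xi\|^2}{2(\beta-\alpha)}=\frac{\|g\|^2}{2\beta}+\frac{\alpha\|g-\beta\xi\|^2}{2\beta(\beta-\alpha)}.\tag{6}
$$
We use the standard interpolation inequality
$$
V(x,y)\ge\Phi\big(x-y,\ \nabla\ell(x)-\nabla\ell(y)\big).\tag{7}
$$
It follows from [11, Theorem 2.1.5] applied to $\ell-\frac\alpha2\|\cdot\|^2$; see also [12].

**Lemma A.1.** *For any points $y,z,a^*$, put*
$$
X=(\xi,g)=\big(y-z,\ \nabla\ell(y)-\nabla\ell(z)\big),\qquad Y=(e,h)=\big(a^*-z,\ \nabla\ell(a^*)-\nabla\ell(z)\big).
$$
*Let $\omega\in(0,1]$, $\theta=1-\omega$ and $\varphi(\omega)=\frac2\omega-3+\frac\omega2$. Then*
$$
\frac{\theta\mu}2\|y-a^*\|^2-V(a^*,y)-V(y,z)\le-\frac{\theta\|g\|^2}{\alpha+\beta}+\varphi(\omega)\,\Phi(Y).
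$$

*Proof.* Let $S=V(a^*,y)+V(y,z)$ and $Z=X-Y/2$. We also have $S=V(a^*,z)+(\xi-e)\cdot g$. So (7) gives two lower bounds:
$$
S\ge\Phi(X-Y)+\Phi(X)=2\Phi(Z)+\tfrac12\Phi(Y),\qquad S\ge\Phi(Y)+(\xi-e)\cdot g.\tag{8}
$$
Average them with weights $\frac{\beta-\alpha}{\alpha+\beta}$ and $\frac{2\alpha}{\alpha+\beta}$, and expand. The result is
$$
\frac\mu2\|\xi-e\|^2-S\le-\frac{\|g\|^2}{\alpha+\beta}+\Psi(X)+\frac\mu2\|e\|^2-\Phi(Y),
$$
where $\Psi$ is the linear functional
$$
\Psi(\xi',g')=\frac{\alpha\,e\cdot(g'-\beta\xi')+h\cdot(g'-\alpha\xi')}{\alpha+\beta}.
$$
The two expressions in (6), with Cauchy–Schwarz, give
$$
\Psi(Z)\le4\sqrt{\Phi(Y)\Phi(Z)},\qquad \frac{\Psi(Y)}2+\frac\mu2\|e\|^2=\frac{\|h\|^2+\alpha\beta\|e\|^2}{2(\alpha+\beta)}\le2\Phi(Y).
$$
Since $\Psi(X)=\Psi(Z)+\Psi(Y)/2$, we obtain
$$
\frac\mu2\|\xi-e\|^2-S\le-\frac{\|g\|^2}{\alpha+\beta}+4\sqrt{\Phi(Y)\Phi(Z)}+\Phi(Y).
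$$
Multiply this by $\theta$, and add $-\omega S\le-2\omega\Phi(Z)-\frac\omega2\Phi(Y)$ from (8). The lemma follows because
$$
4\theta\sqrt{\Phi(Y)\Phi(Z)}-2\omega\Phi(Z)\le\frac{2\theta^2}\omega\Phi(Y)\qquad\text{and}\qquad\frac{2\theta^2}\omega+\theta-\frac\omega2=\varphi(\omega).\qquad\square
$$

**Lemma A.2.** *Let $a_1,\dots,a_N,a^*$ have norm at most $r$. Define $y_i$ and $q^i$ from $\ell$ and the $a_i$ as in Algorithm 1. Put $z=\sum_i\lambda_ia_i$ and $d_i=q^i(a_i)-q^i(a^*)$. Then*
$$
\ell(z)-\ell(a^*)\le\sum_i\lambda_id_i+C_0\Gamma_Nr^2 .
$$

*Proof.* **First stage.** Let $\Delta_i=\ell(y_{i+1})-\ell(a^*)$. For $i\le n$, strong convexity gives $q^i(a^*)\le-\Delta_{i-1}$. Smoothness then gives
$$
\Delta_i\le\Delta_{i-1}+\frac{2\,q^i(a_i)}{i+1}+\frac{8\beta r^2}{(i+1)^2}\le\frac{i-1}{i+1}\Delta_{i-1}+\frac{2d_i}{i+1}+\frac{8\beta r^2}{(i+1)^2}.
$$
Multiplying by $i(i+1)$ and summing, we get
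$$
\Delta_n\le\sum_{i\le n}\frac{2i\,d_i}{n(n+1)}+\frac{8\beta r^2}{n+1},\qquad\text{where}\quad y_{n+1}=\sum_{i\le n}\frac{2i\,a_i}{n(n+1)}.\tag{9}
$$
If $n=N$, then $z=y_{n+1}$ and $N\nu=O(1)$. Since $\ln(1/\rho)\le9\nu$, we have $\rho^{-N}=O(1)$, and (9) proves the lemma. Assume from now on that $N\ge n+L$.

**Second stage.** Put $p=\nabla\ell(z)$ and $g_i=\nabla\ell(y_i)-p$. Define the affine function
$$
E(a)=\ell(z)+p\cdot(a-z)-\ell(a^*).
$$
For $i>n$ we have $g_{i+1}=g_i+\gamma_i(a_i-y_i)$, so
$$
q^i(a_i)=p\cdot(a_i-y_i)+\frac{\|g_{i+1}\|^2-\|g_i\|^2}{2\gamma_i}.
$$
Also $q^i(a^*)=\ell(a^*)-\ell(y_i)-V(a^*,y_i)+\frac{\gamma_i}2\|y_i-a^*\|^2$. Together these give
$$
E(a_i)-d_i=\frac{\|g_i\|^2-\|g_{i+1}\|^2}{2\gamma_i}+\frac{\gamma_i}2\|y_i-a^*\|^2-V(a^*,y_i)-V(y_i,z).
$$
Apply Lemma A.1 with $\omega_i=1-\theta_i$, and multiply by $W_i=2\gamma_iP_{i+1}$. Since $2\gamma_i\theta_i/(\alpha+\beta)=\nu\theta_i^2$,
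$$
W_i\big(E(a_i)-d_i\big)\le P_i\|g_i\|^2-P_{i+1}\|g_{i+1}\|^2+W_i\,\varphi(\omega_i)\,\Phi(Y).\tag{10}
$$

**The step sizes.** We claim that $\sum_{i>n}W_i\varphi(\omega_i)\le0$. Write $k=N-i$ and $b=1-\nu/50$.

- For $k<L$, we have $\theta_i=\frac15$, $\varphi(\omega_i)=-\frac1{10}$ and $P_{i+1}=(1-\nu/25)^k$.
- For $k\ge L$, we have $P_{i+1}\le(1-\nu/25)^k\le b^{2k}$ and $\theta_i\varphi(\omega_i)\le2/\omega_i=\frac52b^{L-k}$.

Since $(1-\nu/25)^L\le b^{2L}\le\exp(-6)$,
$$
\frac1{2\mu}\sum_{i>n}W_i\varphi(\omega_i)\le-\frac{1-\exp(-6)}{2\nu}+\frac{125\exp(-6)}\nu<0 .
$$

**Combining the stages.** By (6) and (7),
$$
E(y_{n+1})=\Delta_n-V(y_{n+1},z)\le\Delta_n-\frac{\|g_{n+1}\|^2}{2\beta}.
$$
Multiply by $2\beta P_{n+1}$, insert (9), and add (10) for all $i>n$. The gradient terms telescope to a nonpositive quantity. Since $E$ is affine and $E(z)=\ell(z)-\ell(a^*)$,
$$
W\big(\ell(z)-\ell(a^*)\big)\le\sum_iW_id_i+2\beta P_{n+1}\cdot\frac{8\beta r^2}{n+1}.
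$$
For $i>n$ we have $W_i\ge2\mu\theta_i^2P_{i+1}=(\alpha+\beta)(P_{i+1}-P_i)$. Hence
$$
W\ge2\beta P_{n+1}+(\alpha+\beta)(1-P_{n+1})\ge\beta .
$$
After division by $W$, the error term is therefore at most $16\alpha r^2P_{n+1}$.

Finally, $1-\nu\theta_i^2\le\rho(1+18\nu\omega_i)$ and $\nu\sum_{i>n}\omega_i\le\nu L+50=O(1)$. Also $\rho^{-n}=O(1)$, because $n\nu\le4$. So $P_{n+1}=O(\rho^N)$. $\square$

*Proof of Theorem 3.2.* We first check that the feedback lies in $\mathcal Q_G$. Fix a round, and write $\bar g_i=\nabla\ell_t(y_i)-\nabla\ell_t(0)$. It suffices to show that
$$
\|\nabla q^i_t(\mathbf u)-\nabla\ell_t(0)\|=\|\bar g_i+\gamma_i(\mathbf u-y_i)\|\le\beta r\qquad\text{whenever }\|\mathbf u\|\le r.\tag{11}
$$
In the first stage, $\|y_i\|\le r$ and $\|\bar g_i-\alpha y_i\|\le(\beta-\alpha)\|y_i\|$, which gives (11).

In the second stage we argue by induction, starting from $\|\bar g_{n+1}\|\le\beta r$. Adding (7) to its reverse gives $(\alpha+\beta)\,\bar g_i\cdot y_i\ge\|\bar g_i\|^2+\alpha\beta\|y_i\|^2$. Hence $\|\bar g_i-\mu y_i\|\le\sqrt\rho\,\|\bar g_i\|$. If $\|\bar g_i\|\le\beta r$, the left side of (11) is then at most
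$$
(1-\theta_i)\beta r+\theta_i(\sqrt\rho\,\beta+\mu)r=\beta r .
$$
Taking $\mathbf u=\mathbf a_t^i$ gives $\|\bar g_{i+1}\|\le\beta r$, which continues the induction.

The feedback to copy $i$ depends only on the fixed environment and on copies $1,\dots,i-1$. It is thus independent of that copy's own randomness. So with probability at least $1-N\delta$, every copy has regret at most $R$.

On this event, fix $\pi\in\Pi$ and apply Lemma A.2 in each round, with $a_i=\mathbf a_t^i$ and $a^*=\mathbf u^\pi_t$. The weights $\lambda_i$ do not depend on $t$, so $z=\mathbf u_t$. Summing over $t$ bounds the regret by $R+C_0\Gamma_NHD^2T$. $\blacksquare$
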